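# Noise gain of $l_0$-zero attraction projection: oracle accuracy from a constant step size

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_0$-zero attraction projection algorithm ($l_0$-ZAP) of Jin, Gu and Mei reconstructs a $K$-sparse signal of length $N$ while fitting $M$ noisy measurements exactly. Its authors argue that it reduces the noise power by the factor $M/N$, but their calculation measures only the distance from the signal to the solution set. This paper determines the factor attained by the iterates. For Gaussian measurements, every local minimizer of the algorithm's own cost reduces the noise by at most a logarithmic factor. With a suitable constant step, and under explicit conditions on the noise level and the number of iterations, the iterates attain $M/N+K/M$ up to logarithms. If the nonzero coefficients lie outside the attraction range and $K/M$ dominates, they attain the error of least squares on the true support, with leading constant one. The gain comes from the chatter of the zero attractor, which acts as a dither.

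## 1 Introduction

### 1.1 Overview of the Problem

Consider the measurements
$$y=As+v, \tag{1}$$
where the $M\times N$ matrix $A$ has independent $\mathcal N(0,1/M)$ entries. The signal $s$ is fixed, with support $S$ of size $K\ge1$. The noise $v\ne0$ is also fixed; noise independent of $A$ is covered by conditioning. Write $\rho=M/N$ and $\ell=\ln(N/M)$, and let $\|\cdot\|$ be the Euclidean norm. The *noise gain* of an estimate $x$ is
$$G(x)=\|x-s\|^2/\|v\|^2. \tag{2}$$
The usual benchmark is the *oracle estimate* $s^\circ$, the least squares fit supported on $S$. Its gain is about $K/M$.

Jin, Gu and Mei [1] proposed $l_0$-ZAP, which alternates a zero attraction with a projection onto $\{x:Ax=y\}$. In their Section 2.5 and Appendix A they compute $\mathrm E\|A^+v\|^2\approx\rho\,\mathrm E\|v\|^2$ and infer that the algorithm de-noises well. This shows that the solution set contains a point of gain about $\rho$. That point is dense, however, and the algorithm is designed to seek sparse points. So which gain do the iterates attain?

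### 1.2 Existing Results

Three lines of work bear on this question.

**Analyses of ZAP:** Wang, Gu and Chen [2] treat the convex $l_1$ version, and Chen and Gu [3] treat weakly convex penalties, including that of [1]. Both bound the error by a term linear in the step plus a multiple of $\|v\|$. Neither shows any attenuation of the noise.

**Minimum-norm solutions:** Sparse exact fits attenuate noise poorly [4], [5]. For Gaussian noise, the gain of basis pursuit is asymptotic to $1/\ell$ [6]; see also [7]. Minimum $l_p$ norm solutions with $p$ slightly above one have polynomially small gain for 1-sparse signals [8].

**Designed exact fits:** Muthukumar et al. [4] reach the optimal order in two stages, first estimating the signal and then fitting the residual. Zhou and Ge [9] show that gradient descent on a specially parametrized model has gain $K(1/M+\rho)$ up to logarithms. For Gaussian matrices they need $K^4\lesssim M\lesssim N^{2/3}$, again up to logarithms.

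### 1.3 Our Work

We show that the unmodified, nonconvex $l_0$-ZAP attains the gain $\rho+K/M$ up to logarithms. It needs no second stage, and its bound has no factor $K$ in front of $\rho$. For signals with large coefficients it matches the oracle to leading order when $K/M$ dominates. To our knowledge these are the first bounds showing that ZAP attenuates noise. They cannot be obtained by showing convergence to a local minimizer, because all local minimizers are much worse.

Section 2 recalls the algorithm and gives the lower bounds. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2 The Algorithm and Its Noise Gain

### 2.1 The $l_0$-ZAP algorithm

Let $A^+=A^{\rm T}(AA^{\rm T})^{-1}$. Let $\Pi=A^+A$ be the projection onto the row space, and let $P=I-\Pi$. Method 3 of [1] has parameters $\alpha,\kappa>0$. With $\gamma=\kappa\alpha$ it reads
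$$x_0=A^+y,\qquad x_{n+1}=x_n-\gamma P\,q(x_n),\qquad q(t)=\operatorname{sgn}(t)(1-\alpha|t|)_+, \tag{3}$$
where $q$ acts entrywise. We run (3) up to an iteration cap $T$, without the tolerance test of [1].

The recursion is the projected subgradient method for the minimax concave penalty [10],
$$\mathcal P(x)=\sum_i\int_0^{|x_i|}(1-\alpha t)_+\,dt .$$
Entries of modulus at least $1/\alpha$ feel no attraction.

### 2.2 Two lower bounds

Here and below, $C$ and $c$ are positive constants whose values may change from line to line.

*Proposition 1:* Suppose that $K\le M\le N/C$ and $\alpha\|v\|\le\sqrt M$. With probability at least $1-Ce^{-cM}$:

1. every solution of $Ax=y$ has $G(x)\ge\rho/4$;
2. every local minimizer of $\mathcal P$ on the solution set has $G(x)\ge c/\ell$.

The proof, in Appendix A, adapts the arguments of [4], [5].

### 2.3 Discussion

The following informal picture explains how the iterates avoid the second bound.

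- **Chatter:** With a constant step, the entries outside $S$ oscillate around zero with amplitude about $\gamma$. Together they can carry the noise, at a cost of order $N\gamma^2$.
- **Dither:** Modulo $2\gamma$, an iterate is a row-space vector plus a drift. Without the drift, the residues would behave like uniform quantization errors, as in [11], [12].
- **Nonconvexity:** The slope of $q$ creates the drift, which depends on $A$ through the whole past. We therefore treat the drift as arbitrary. Only a few positions in the row space can be coherent with a given drift, and the noise keeps the position moving.

The last point is made precise by an inequality in the spirit of the large sieve [13]. We also use a lattice version of the proximal gradient inequality [14], and we absorb the concavity of the penalty by restricted curvature, as in [15].

## 3 Convergence Analysis

Fix $\bar\eta\ge4$. All constants may depend on $\bar\eta$, and on nothing else. Choose the step
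$$\gamma=\eta\,\frac{\|v\|\sqrt{2M\ell}}{N},\qquad 4\le\eta\le\bar\eta, \tag{4}$$
which requires knowing $\|v\|$ only within a constant factor. Put $L=\ln(NT)$. For a sufficiently large constant $C_*$, assume:

- **(H1)** $M\ge C_*K\ell$ and $N\ge C_*ML^8$;
- **(H2)** $\|s\|\ge C_*\ell\|v\|$;
- **(H3)** $\alpha\,(\|s\|^2+T\gamma^2N)\le C_*^{-1}\|v\|\sqrt{M/\ell}$.

The bounds below hold from iteration
$$n_0=\left\lceil C\,\frac NM\,\frac{\|s\|}{\|v\|}\right\rceil$$
onward. For $T\le2n_0$, the term $T\gamma^2N$ in (H3) is at most $\|s\|^2$.

*Theorem 1:* Under (H1)–(H3), with probability at least $1-C\rho^2$, every iterate with $n_0\le n\le T$ satisfies
$$G(x_n)\le C\,\frac{K\ell}{M}+CL^5\left(\rho+(\alpha\gamma)^{2/3}\right). \tag{5}$$

The first term of (5) contains the bias of the attractor. This bias disappears when the coefficients lie outside the attraction range.

*Theorem 2:* Assume in addition that
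$$\min_{i\in S}|s_i|\ge 1/\alpha+C_*\|v\|\sqrt{L/M}.$$
With probability at least $1-C\rho^2$, every iterate with $n_0\le n\le T$ satisfies
$$\|x_n-s^\circ\|^2\le CL^5\left(\rho+(\alpha\gamma)^{2/3}\right)\|v\|^2. \tag{6}$$

Both theorems are proved in Appendices B and C. The hypotheses imply $\alpha\gamma\le\rho$, so the bracket in (5) and (6) never exceeds $2\rho^{2/3}$. More is true when $1/\alpha$ is comparable to a typical coefficient or larger.

*Corollary 1:* Suppose also that $\alpha\|s\|\le\sqrt{K\ell}$.

1. In Theorem 1, $G(x_n)\le C(K\ell/M+L^8\rho)$.
2. In Theorem 2, if $K\to\infty$ and $K/M\ge L^9\rho$, then $G(x_n)=(1+o(1))K/M$ in probability, uniformly over $n_0\le n\le T$.

The proof is in Appendix D.

**Comment 1:** Both terms in the first part of the corollary are needed, up to logarithms. The term $\rho$ is forced by Proposition 1. The term $K/M$ is incurred even by the oracle.

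**Comment 2:** The hypotheses allow a penalty that is far from convex. If all nonzero coefficients have equal modulus, the choice $\alpha=2\sqrt K/\|s\|$ puts them outside the attraction range. For $T=2n_0$, condition (H3) then holds once $M$ exceeds a constant times $K\ell\,\|s\|^2/\|v\|^2$.

## 4 Examples

No simulations are reported. In the first two examples, $M=\lceil N^{3/4}\rceil$, the nonzero coefficients have equal modulus, $\|s\|^2/\|v\|^2=\ln^3N$, $\alpha=2\sqrt K/\|s\|$, and $T=2n_0$. All hypotheses hold for large $N$, and every local minimizer of $\mathcal P$ has gain at least $c/\ln N$.

*Example 1. The factor $M/N$:* If $K\le\sqrt N$, the iterates have gain $N^{-1/4+o(1)}$. This is the factor anticipated in [1], and no exact fit has a better exponent.

*Example 2. The oracle error:* If $K=\lceil N^{3/5}\rceil$, the iterates have gain $(1+o(1))N^{-3/20}$, the same as the oracle.

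*Example 3. The parameters of [1]:* Experiment 1 of [1] uses $N=1000$, $M=200$, $\|v\|\approx0.045$ and $\gamma=0.005$. This corresponds to $\eta\approx4.4$ in (4). Those dimensions are far too small for (H1), but the step is of the size studied here.

## 5 Conclusion

The de-noising factor $M/N$ suggested in [1] is correct up to logarithms and the cost of estimating $K$ coefficients. It is attained because the iterates keep chattering instead of settling at a local minimizer. The nonconvex attractor also removes the shrinkage bias, so an exact fit can be as accurate as the oracle.

Three questions remain open. We do not know whether the lower bound (H2) on the signal-to-noise ratio is needed. For a given $\alpha$, condition (H3) limits both that ratio and the number of iterations, and we prove nothing beyond those limits. Finally, the powers of $L$ have not been optimized.

## Appendix A: Proof of Proposition 1

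The singular values of an $r\times r'$ standard Gaussian matrix with $r\ge r'$ lie within $\sqrt{r'}+t$ of $\sqrt r$, with probability at least $1-2e^{-t^2/2}$ [16, Theorem 9.26]. Hence $\|A\|\le2\rho^{-1/2}$. Since $A(x-s)=v$, the first claim follows. A union bound over supports also gives $\|Ah\|\le C\sqrt\ell\,\|h\|$ for all $3M$-sparse $h$.

Let $x$ be a local minimizer. At most $M$ of its entries satisfy $0<|x_i|<1/\alpha$. Otherwise some nonzero null vector of $A$ would be supported on these entries, and $\mathcal P$ would be locally strictly concave along it.

If $M$ entries outside $S$ have modulus at least $1/\alpha$, then $\|x-s\|^2\ge M/\alpha^2\ge\|v\|^2$. If not, $x-s$ is $3M$-sparse, so $\|v\|\le C\sqrt\ell\,\|x-s\|$. ∎

## Appendix B: Properties of the Measurement Matrix

Divide $x_n$, $s$, $v$ and $y$ by $\gamma$. The step becomes $1$, the parameter $\alpha$ in $q$ becomes $\beta=\alpha\gamma$, and
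$$\|v\|^2=\frac{N}{2\eta^2\ell\rho}.$$
Put $m=\sqrt{M/\ell}$, and assume $T\ge n_0$.

The constants $C,c$ do not depend on $C_*$. We write $a\ll a'$ if $a/a'$ can be made smaller than any prescribed constant by enlarging $C_*$. The hypotheses give
$$\sqrt K+\rho\sqrt N\ll m,\qquad \sqrt N+\|v\|+N/m\ll\|s\|,\qquad \beta(\|s\|^2+TN)\ll N/\ell, \tag{7}$$
and consequently
$$\beta T\ll1,\qquad \beta\|s\|\ll m,\qquad \beta\ll\rho. \tag{8}$$

Let $b=s$ for Theorem 1 and $b=s^\circ$ for Theorem 2. Define
$$p(x)=A^+(y-Ax)=x_0-\Pi x.$$
Let $a_1,\dots,a_N$ be the columns of $\bar A=\sqrt M A$. They are independent copies of a standard Gaussian vector $a\in\mathbb R^M$.

*Lemma 1:* With probability at least $1-C\rho^2$, the following hold.

(a) For all $\lambda$, $\tfrac12\sqrt N\|\lambda\|\le\|\bar A^{\rm T}\lambda\|\le2\sqrt N\|\lambda\|$. Also $\|x_0\|\le C\sqrt\rho\,\|s\|$.

(b) For all $h$, $\|h\|\le C(\rho^{-1/2}\|\Pi h\|+\|h_{S^c}\|_1/m)$.

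(c) $\|b-s\|\le2\|v\|$ and $c\sqrt{N/\ell}\le\|p(b)\|\le\sqrt N$.

(d) $p(b)=u+e$, where $e$ lies in the row space, $\|e\|\le C\sqrt M$, and
$$B:=\|(u-q(b))_S\|+\Big(\sum_{i\notin S}(|u_i|-\tfrac12)_+^2\Big)^{1/2}$$
is at most $C(\sqrt K+\rho\sqrt N)$ for $b=s$, and at most $\rho\sqrt N$ for $b=s^\circ$.

*Proof.* Note that $e^{-cM}\le\rho^2$ by (H1). The singular value bound of Appendix A gives the first part of (a), and also $\|A^+-\rho A^{\rm T}\|\le C\rho$.

Take $k=\lfloor cM/\ell\rfloor\ge K$. With probability at least $1-2e^{-cM}$,
$$\tfrac12\|h\|^2\le\|Ah\|^2\le\tfrac32\|h\|^2\quad\text{for all $4k$-sparse }h.$$
This implies $\|h_I\|\le C(\|Ah\|+\|h_{I^c}\|_1/\sqrt k)$ for all $h$ and all $|I|\le2k$ [16, Theorems 9.27 and 6.13].

Let $I$ consist of $S$ and the indices of the $k$ largest entries of $h_{S^c}$. Then $\|h_{I^c}\|\le\|h_{S^c}\|_1/\sqrt k$, and (b) follows from $\|Ah\|\le2\rho^{-1/2}\|\Pi h\|$. The isometry bound also gives $\|y\|\le2\|s\|$, which completes (a), and $\|b-s\|\le2\|v\|$.

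The residual $v_b=y-Ab$ is either $v$ or the component of $v$ orthogonal to the columns of $A_S$. Since $\|A_S^{\rm T}v\|^2$ is distributed as $\|v\|^2\chi_K^2/M$, we have $\|v\|/2\le\|v_b\|\le\|v\|$ except with probability $e^{-cM}$. This gives (c).

For (d), take $u=\rho A^{\rm T}v_b$, so that $\|e\|\le C\rho\|v\|\le C\sqrt M$. Given $A_S$, each $u_i$ with $i\notin S$ is centered Gaussian with variance at most $1/(32\ell)$. When $b=s$, the same holds unconditionally for $i\in S$. For these entries,
$$\mathrm E(|u_i|-\tfrac12)_+^2\le e^{-4\ell}=\rho^4.$$
By Markov's inequality their sum is at most $N\rho^2$, except with probability $\rho^2$. Since $|q|\le1$, this settles $b=s$.

For $b=s^\circ$ we have $u_S=0$, so it remains to show $q(b)_S=0$. For $i\in S$,
$$b_i-s_i=\langle\tilde a,v\rangle/\|\tilde a\|^2,$$
where $\tilde a$ is the component of column $i$ of $A$ orthogonal to the other columns in $S$. The denominator is at least $1/2$. The numerator is conditionally centered Gaussian with variance at most $\|v\|^2/M$. Thus $\|b-s\|_\infty\le C\|v\|\sqrt{L/M}$ except with probability $N^{-2}$, and $|b_i|\ge1/\beta$ on $S$. ∎

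Let $\mathcal F$ be the family of functions
$$a\mapsto\omega(a^{\rm T}\mu)\cos(\pi a^{\rm T}\lambda),\qquad a\mapsto\omega(a^{\rm T}\mu)\sin(\pi a^{\rm T}\lambda),$$
where $\omega(t)$ is $t$ or $|t|$, $\|\mu\|=1$, and $\|\lambda\|\le(NT)^4$.

*Lemma 2:* With probability at least $1-C\rho^2$, every finite real combination $F=\sum_jw_jF_j$ of members of $\mathcal F$ satisfies
$$\Big|\sum_iF(a_i)-N\,\mathrm EF(a)\Big|\le C\sqrt{NML}\,\|w\|_1, \tag{9}$$
$$\sum_i|F(a_i)|\le N\,\mathrm E|F(a)|+C\sqrt{NML}\,\|w\|_1. \tag{10}$$

*Proof.* Assume $\|w\|_1=1$. Rounding $\lambda$ and $\mu$ to $N^{-3}$-nets changes $F(a)$ by at most $CN^{-3}(1+\|a\|^2)$. On the event of Lemma 1(a), this changes each side by at most $C$. We may therefore use a finite family $\mathcal F_0$ with $\ln|\mathcal F_0|\le CML$.

Let $Z$ be the supremum of $\sum_i(|F(a_i)|-\mathrm E|F(a)|)$ over the absolute convex hull of $\mathcal F_0$. Let $\varepsilon_i$ be independent random signs. Symmetrization costs a factor $2$ inside any convex increasing function. Removing the absolute values by the contraction principle costs another factor $2$ [17, Lemma 6.3 and Theorem 4.12]. Hence, for $t>0$,
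$$\mathrm Ee^{tZ}\le\mathrm E\max_{F\in\mathcal F_0}\exp\Big(4t\Big|\sum_i\varepsilon_iF(a_i)\Big|\Big)\le2|\mathcal F_0|\,e^{8Nt^2}.$$
The last step uses $|F(a)|\le|a^{\rm T}\mu|$. Markov's inequality with $t=\sqrt{ML/N}$ proves (10). The same argument without contraction proves (9). ∎

From now on, assume that the conclusions of both lemmas hold. Define
$$Q(x)=\tfrac12\operatorname{dist}(x,2\mathbb Z^N)^2 .$$
Each coordinate contributes a 1-Lipschitz function with values in $[0,1/2]$. Its derivative is the sawtooth $\operatorname{saw}(t)$, which equals $t$ minus the nearest even integer. In particular,
$$0\le Q\le N/2,\qquad |Q(x+\varphi)-Q(x)|\le K/2+\|\varphi_{S^c}\|_1. \tag{11}$$

*Lemma 3:* Let $I$ be a subset of $J\le1/\rho$ consecutive integers, and let $\sqrt\rho\le\delta\le1/4$. For $n\in I$, let $\theta_n,d_n$ be row-space vectors with $\|\theta_n\|\le2T\sqrt N$ and $\|d_n\|\le3\sqrt N$. Let $\varphi\in\mathbb R^N$ be arbitrary, and let $\|\varphi'_n\|_\infty\le\delta$. Put
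$$w_n=\theta_n+(n+1)\mathbf 1+\varphi+\varphi'_n,\qquad \Sigma=\sum_{n\in I}\Big[Q(w_n)-Q(w_n-d_n)-\tfrac18\|d_n\|^2\Big].$$

(a) If $I=\{n\}$, $\varphi=\varphi_n'=0$ and $\|\theta_n\|\ge\sqrt{N/\rho}$, then $\Sigma\le CL^3M$.

(b) If $\|\theta_n-\theta_{n'}\|\ge\tau\sqrt N|n-n'|$ on $I$, where $0<\tau\le1$, then $\Sigma\le C(L^3/\tau+J\delta^2)N$.

*Proof.* We first reduce to single harmonics. Let $\sigma$ be the moving average of $\operatorname{saw}$ over $[-\delta,\delta]$, and let
$$\Lambda(t)=\big(1-\operatorname{dist}(t,2\mathbb Z+1)/(4\delta)\big)_+.$$
Distinguishing whether $t$ is within $2\delta$ of an odd integer gives
$$|\operatorname{saw}(t+t')-\sigma(t)|\le\delta+4\Lambda(t)\qquad(|t'|\le\delta).$$
The means of $\sigma$ and $\Lambda$ are $0$ and $2\delta$. Their $k$th Fourier coefficients are at most $C\min(|k|^{-1},\delta^{-1}k^{-2})$ in modulus, so the harmonics beyond $N^3$ contribute at most $\delta$. With $\mathrm j=\sqrt{-1}$, we obtain for all real $t,d$ and $|t'|\le\delta$
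$$d\operatorname{saw}(t+t')\le10\delta|d|+\sum_{0<|k|\le N^3}(c_kd+c'_k|d|)e^{\mathrm j\pi kt},\qquad \sum_k(|c_k|+|c_k'|)\le C\ell. \tag{12}$$

Next,
$$Q(w_n)-Q(w_n-d_n)=\int_0^1\langle\operatorname{saw}(w_n-\xi d_n),d_n\rangle\,d\xi.$$
Fix $\xi$, and write $\theta_n-\xi d_n=\bar A^{\rm T}\lambda_n$ and $d_n=\bar A^{\rm T}\mu_n$. Then $\|\mu_n\|\le2\|d_n\|/\sqrt N$ and $N^3\|\lambda_n\|\le(NT)^4$. Put $\mathcal D^2=\sum_{n\in I}\|d_n\|^2$.

By (12), the integrands summed over $I$ are at most
$$10\delta\sqrt{NJ}\,\mathcal D+C\ell\max_{k,\omega}|H_{k,\omega}|, \tag{13}$$
where
$$H_{k,\omega}=\sum_ie^{\mathrm j\pi k\varphi_i}F(a_i),\qquad F(a)=\sum_{n\in I}(-1)^{k(n+1)}\omega(a^{\rm T}\mu_n)e^{\mathrm j\pi ka^{\rm T}\lambda_n}.$$
For unit vectors $\mu,\mu'$, Gaussian integration by parts in the direction of $\lambda$ gives
$$\big|\mathrm E\,\omega(a^{\rm T}\mu)e^{\mathrm j\pi a^{\rm T}\lambda}\big|+\big|\mathrm E\,\omega(a^{\rm T}\mu)\omega(a^{\rm T}\mu')e^{\mathrm j\pi a^{\rm T}\lambda}\big|\le C\min(1,1/\|\lambda\|). \tag{14}$$

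In case (a), take $J=1$ and $\delta=\sqrt\rho$. Here $\|\lambda_n\|\ge\rho^{-1/2}/4$. Applying (9) to real and imaginary parts and using (14) gives $|H_{k,\omega}|\le C\sqrt{ML}\,\mathcal D$. So (13) is at most $\mathcal D^2/8+CL^3M$.

In case (b), $\|\lambda_n-\lambda_{n'}\|\ge\tau|n-n'|/2-3$. Therefore
$$\sum_{n'\in I}\min(1,1/\|\lambda_n-\lambda_{n'}\|)\le C\ell/\tau .$$
Expanding the square and using (14), we get
$$\mathrm E|F(a)|^2\le C(\ell/\tau)\sum_n\|\mu_n\|^2.$$
The bound $|H_{k,\omega}|\le\sum_i|F(a_i)|$ does not involve $\varphi$. By (10),
$$|H_{k,\omega}|\le C\big(\sqrt{N\ell/\tau}+\sqrt{JML}\big)\mathcal D .$$
Since $JM\le N$, expression (13) is at most $\mathcal D^2/8+C(L^3/\tau+J\delta^2)N$.

Integration over $\xi$ completes both cases. ∎

## Appendix C: Proof of Theorems 1 and 2

### C.1 Lattice coordinates

Almost surely no entry of any iterate is zero. To see this, fix the branch of $q$ used for every entry at every earlier step. Then $x_{n,i}$ is a rational function of $A$. It equals $s_i+(A^+v)_i$ whenever the row space contains the $i$th coordinate vector. Since $v\neq0$, it is not identically zero.

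Let $\zeta(t)=\operatorname{sgn}(t)\min(1,\beta|t|)$, which is $\beta$-Lipschitz. Define
$$\epsilon_n=\operatorname{sgn}(x_n),\qquad \zeta_n=\zeta(x_n),\qquad q_n=\epsilon_n-\zeta_n,\qquad t_n=x_n-\epsilon_n.$$
Thus $q_n=q(x_n)$. Put $f_n=\Pi\epsilon_n$. Since $\Pi x_n=x_0$, we have $f_n=p(t_n)$, and (3) becomes
$$x_{n+1}=t_n+f_n+P\zeta_n. \tag{15}$$

Let $z_n$ be a point of $2\mathbb Z^N$ nearest to $t_n$. Then $\|x_n-z_n\|_\infty\le2$ and $\epsilon_{n,i}z_{n,i}=|z_{n,i}|$. Define further
$$h_n=z_n-b,\qquad X_n=\|(h_n)_{S^c}\|_1,\qquad U_n=\|f_n-p(b)\|^2,$$
$$W_n=\tfrac12\|t_n-b\|^2-Q(t_n),\qquad d_n=\Pi(t_n-z_{n+1}),$$
$$D_n=\Big[Q(t_n)-Q(t_n-d_n)-\tfrac18\|d_n\|^2\Big]_+ .$$
By (11) and (15), $D_n\le N/2$ and $\|d_n\|\le3\sqrt N$. Also
$$-N/2\le W_n\le\tfrac12(\|h_n\|+\sqrt N)^2,\qquad \|h_n\|\le\sqrt{2W_n+N}+\sqrt N. \tag{16}$$

Finally, define the position and the drift by
$$\theta_n=x_0+\sum_{k<n}\Pi q_k,\qquad \varphi_n=\sum_{k<n}\zeta_k.$$
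The position lies in the row space. Every entry of every $\epsilon_k$ is odd, so
$$t_n\equiv\theta_n+(n+1)\mathbf 1+\varphi_n\pmod{2\mathbb Z^N}. \tag{17}$$

### C.2 A descent inequality

Let $\Psi(r)=c\min(mr,\rho r^2)$ with $c$ small enough, and let $E_0=C(M+B^2/\rho)$ with $C$ large enough. By (7) and Lemma 1, $B\ll m$ and $E_0\ll N/\ell$.

*Lemma 4:* If $\|x_n\|\le3\|s\|$, then
$$\Psi(\|h_{n+1}\|)+\tfrac14X_{n+1}+\tfrac14U_n\le W_n-W_{n+1}+D_n+E_0. \tag{18}$$

*Proof.* Write $h=h_{n+1}$. By (15), $\epsilon_{n+1}-P\zeta_n-f_n=t_n-t_{n+1}$. Expanding squares gives
$$\langle t_n-t_{n+1},h\rangle=W_n-W_{n+1}+Q(t_n)-\tfrac12\|t_n-z_{n+1}\|^2 .$$
Since $z_{n+1}$ is a lattice point, orthogonal decomposition gives
$$\tfrac12\|t_n-z_{n+1}\|^2=\tfrac12\|d_n\|^2+\tfrac12\|t_n-d_n-z_{n+1}\|^2\ge\tfrac12\|d_n\|^2+Q(t_n-d_n).$$
Moreover, $-d_n=\Pi h+f_n-p(b)$. Therefore
$$\tfrac12\|d_n\|^2=\tfrac12\|\Pi h\|^2+\tfrac12U_n+\langle f_n-p(b),h\rangle,\qquad \tfrac18\|d_n\|^2\le\tfrac14\|\Pi h\|^2+\tfrac14U_n.$$
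Combining these relations,
$$\langle\epsilon_{n+1}-P\zeta_n-p(b),h\rangle+\tfrac14\|\Pi h\|^2+\tfrac14U_n\le W_n-W_{n+1}+D_n. \tag{19}$$

Split the first vector in (19) as
$$[\epsilon_{n+1}-\zeta(b)-u]+[\zeta(b)-\zeta_n]+[\Pi\zeta_n-e].$$
We bound the inner product of each bracket with $h$ from below.

- On $S$, the first bracket equals $\epsilon_{n+1}-\operatorname{sgn}(b)+q(b)-u$, and $(\epsilon_{n+1,i}-\operatorname{sgn}b_i)h_i\ge0$. Outside $S$, $\epsilon_{n+1,i}h_i=|h_i|$. So this bracket contributes at least $\frac12X_{n+1}-B\|h\|$.
- Since $\|x_n-z_{n+1}\|\le3\sqrt N$, the second contributes at least $-\beta(\|h\|+3\sqrt N)\|h\|$.
- The third lies in the row space and has norm at most $C\sqrt M$, because $\|\zeta_n\|\le3\beta\|s\|\le\sqrt M$. It contributes at least $-\frac18\|\Pi h\|^2-CM$.

Lemma 1(b) gives $\frac14X_{n+1}+\frac18\|\Pi h\|^2\ge3\Psi(\|h\|)$. Since $\|h\|\le5\|s\|$, (8) gives $\beta\|h\|^2\le\Psi(\|h\|)$. Since $B+3\beta\sqrt N\ll m$,
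$$(B+3\beta\sqrt N)\|h\|\le\Psi(\|h\|)+C(B^2/\rho+M).$$
Substitution into (19) proves (18). ∎

The next lemma turns such inequalities into error bounds. Put $n_1=\lceil C\|s\|/m\rceil$ with $C$ large, and choose the constant in $n_0$ so that $n_0\ge2n_1$.

*Lemma 5:* Let $R\ge\sqrt N$ and $\Psi(R)\ge2E\ge0$. Suppose that for all $n<n'$ in an interval starting at $n_a$,
$$\sum_{k=n+1}^{n'}\Psi(\|h_k\|)\le W_n-W_{n'}+(n'-n)E+R^2. \tag{20}$$
Then $W_n\le\max(W_{n_a},2R^2)+R^2$ on the interval. If also $\|h_{n_a}\|\le2\|s\|$, then $\|h_n\|\le5R$ for all $n\ge n_a+n_1$ in the interval.

*Proof.* For the first claim, apply (20) from the last time at which $\|h_k\|\le R$, or from $n_a$ if there is none, and use (16).

Suppose next that $\|h_n\|\le r$ with $r\ge2R$. By (16), $W_n-W_{n'}+R^2\le2r^2$. While $\|h_k\|>r/2$, we have $\Psi(\|h_k\|)-E\ge\Psi(r/2)/2$. Hence $\|h_k\|\le r/2$ occurs within $C\max(r/m,1/\rho)$ steps.

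Start with $r=2\|s\|$ and halve repeatedly. At most $C\ell$ of the scales lie between $\sqrt N$ and $m/\rho$, and the times at larger scales form a geometric series. Thus $\|h_k\|\le2R$ is reached within
$$C(\|s\|/m+\ell/\rho)\le n_1$$
steps. The first claim, applied from that time, and (16) finish the proof. ∎

### C.3 A coarse bound

First use only $D_n\le N/2$. As long as $\|x_n\|\le3\|s\|$, inequality (18) gives (20) with $E=N$ and $R=CN/m\ll\|s\|$.

Since $x_0-b=p(b)-Pb$, we have $\|t_0-b\|\le1.1\|s\|$. Lemma 5 and induction on $n$ now give $\|t_n-b\|\le1.2\|s\|$. Hence
$$\|x_n\|\le3\|s\|,\qquad \|h_n\|\le2\|s\|\qquad(0\le n\le T).$$
So (18) holds throughout. The second part of Lemma 5 gives $\|x_n\|\ge\|s\|/2$ for $n\ge n_1$.

Summing (18) gives $\sum_{k=1}^TX_k\le C(\|s\|^2+TN)$. We also have $\|(x_k)_{S^c}\|_1\le X_k+2N$ and $\|x_0\|_1\le\|s\|^2$. By (7),
$$\|(\varphi_n)_{S^c}\|_1\le C\beta(\|s\|^2+TN)\ll N/\ell. \tag{21}$$

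We next show that the position is far from the origin. The recursion gives
$$\|x_{k+1}\|^2-\|x_k\|^2=2\langle x_0,\theta_{k+1}-\theta_k\rangle-\langle q_k,x_k+x_{k+1}\rangle.$$
Summing and regrouping,
$$2\langle x_0,\theta_n\rangle=\|x_n\|^2+\|x_0\|^2+\langle q_0,x_0\rangle+\sum_{k=1}^{n-1}\langle q_{k-1}+q_k,x_k\rangle+\langle q_{n-1},x_n\rangle.$$
Here $\langle q_0,x_0\rangle\ge0$. Each term of the sum is at least $-\beta\|x_k\|^2$, because $\langle q_k,x_k\rangle\ge\|x_k\|_1-\beta\|x_k\|^2$ and $\|q_{k-1}\|_\infty\le1$. For $n\ge n_1$, the right side is therefore at least
$$\tfrac14\|s\|^2-9\beta T\|s\|^2-3\sqrt N\|s\|\ge\tfrac18\|s\|^2.$$
By Lemma 1(a) and (7),
$$\|\theta_n\|\ge c\|s\|/\sqrt\rho\ge\sqrt{N/\rho}.$$
Also $\|\theta_n\|\le\|x_0\|+T\sqrt N\le2T\sqrt N$.

Lemma 3(a) now applies. Together with (11), (17) and (21), it gives
$$D_n\le CL^3M+K+2\|(\varphi_n)_{S^c}\|_1\ll N/\ell\qquad(n_1\le n<T). \tag{22}$$

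### C.4 Averaging over windows

Put
$$J=\lfloor\min(1/\rho,\beta^{-2/3})\rfloor,\qquad \delta=\max(2\beta J,\sqrt\rho).$$
Then $\delta\le1/4$ and $J\delta^2\le4$. Consider a window $n_1\le n_a<n_b\le T$ with $n_b-n_a\le J$, and let $I_0=\{n_a+1,\dots,n_b-1\}$. We claim that
$$\sum_{n=n_a}^{n_b-1}D_n\le\frac14\sum_{k\in I_0}(U_k+X_k)+CL^4N. \tag{23}$$
The term $D_{n_a}$ is at most $N/2$. The other times are divided into two classes.

**Irregular times.** Call $n\in I_0$ irregular if, for some $n'$ with $n<n'\le n_b$,
$$\sum_{k=n}^{n'-1}U_k>\tfrac1{16}(n'-n)\|p(b)\|^2 .$$
Choosing such intervals greedily from the left covers all irregular times by disjoint intervals. So there are at most $16\sum_{k\in I_0}U_k/\|p(b)\|^2$ irregular times. By (22) and Lemma 1(c), their $D_n$ sum to at most $\frac14\sum_{k\in I_0}U_k$.

**Regular times.** Let $I$ consist of the remaining times in $I_0$ at which $D_n>0$. We have
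$$\theta_{k+1}-\theta_k=p(b)+(f_k-p(b))-\Pi\zeta_k,\qquad \|\zeta_k\|\le\sqrt M\le\tfrac14\|p(b)\|.$$
For $n<n'$ in $I$, regularity of $n$ and the Cauchy–Schwarz inequality give
$$\|\theta_{n'}-\theta_n\|\ge\tfrac12(n'-n)\|p(b)\|.$$
This is the separation required in Lemma 3(b), with $\tau\ge c/\sqrt\ell$.

Take $\varphi=\varphi_{n_a+1}$. Since $|\zeta_{k,i}|\le2\beta+\beta|z_{k,i}|$, for $n\in I$ we can write $\varphi_n=\varphi+\varphi_n'+\varphi_n''$ with
$$\|\varphi_n'\|_\infty\le\delta,\qquad \|(\varphi''_n)_{S^c}\|_1\le\beta\sum_{k\in I_0}X_k.$$
Remove $\varphi_n''$ by (11), and apply (17) and Lemma 3(b). This gives
$$\sum_{n\in I}D_n\le CL^4N+JK+2\beta J\sum_{k\in I_0}X_k.$$
Since $JK\le N$ and $2\beta J\le1/4$, claim (23) follows.

### C.5 The final bound

Sum (18) over a window. The terms $U_k$ and $X_k$ in (23) are absorbed by the left side. Any interval $[n,n']$ inside $[n_1,T]$ splits into at most $(n'-n)/J+1$ windows. Hence (20) holds from $n_a=n_1$ with
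$$E=E_0+CL^4N/J,\qquad R^2=CE/\rho .$$
Here $R^2$ covers the additional $CL^4N$, because $J\le1/\rho$.

Since $1/J\le2\rho^{2/3}$, hypothesis (H1) gives $E\ll N/\ell$. Thus $\rho R\le m$, and $\Psi(R)=c\rho R^2\ge2E$. Lemma 5 yields, for $2n_1\le n\le T$,
$$\|x_n-b\|^2\le49R^2\le C\frac{B^2}{\rho^2}+CL^4\frac N\rho\left(\rho+\beta^{2/3}\right).$$
Finally, substitute $N/\rho=2\eta^2\ell\|v\|^2$, $\beta=\alpha\gamma$, and the bounds on $B$ from Lemma 1(d). The choice $b=s$ gives (5), and the choice $b=s^\circ$ gives (6). ∎

## Appendix D: Proof of Corollary 1

In the original units, (4), (H2) and $\alpha\|s\|\le\sqrt{K\ell}$ give $\alpha\gamma\le C\rho\sqrt{K/M}$. Hence
$$L^5(\alpha\gamma)^{2/3}\le C\,(L^{15/2}\rho)^{2/3}(K/M)^{1/3}.$$
Young's inequality and (5) prove the first part.

If $K/M\ge L^9\rho$, the same estimate and (6) give
$$\|x_n-s^\circ\|^2\le C\,\frac{K}{LM}\,\|v\|^2.$$
On $S$ we have $s^\circ-s=(A_S^{\rm T}A_S)^{-1}A_S^{\rm T}v$. By (H1), $K/M\to0$, so $\|A_S^{\rm T}A_S-I\|\to0$ in probability. Also $\|A_S^{\rm T}v\|^2$ is distributed as $\|v\|^2\chi_K^2/M$. Therefore $G(s^\circ)=(1+o(1))K/M$, and the triangle inequality proves the second part. ∎
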